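# Worst-case length of post-selection confidence intervals computable in polynomial time

Claude

*Autonomous unpublished manuscript*

# 1 Introduction

Standard confidence intervals can lose their coverage when the same data are used to choose a regression model and to draw inferences from it (Leeb and Pötscher, 2005). Berk et al. (2013) restored coverage by treating all candidate models simultaneously. Lee et al. (2016) required coverage conditional on the model selected by the lasso and constructed two intervals with this property. The first conditions on the model. The second also conditions on the signs of the selected coefficients. We call them the *model interval* and the *sign interval*.

Kivaranovic (2017) described the choice between them as a trade-off between computation and length. The sign interval is cheap, but its expected length is infinite. The model interval can be much shorter, but its definition involves exponentially many sign vectors. Kivaranovic and Leeb (2021) later showed that the model interval often has infinite expected length as well, and Kivaranovic and Leeb (2024) showed that randomized selection gives bounded length. Hoff and Tokdar (2025) and Ota (2026) proved lower bounds for all intervals with exact coverage. For Gaussian designs, Ota (2026) also found conservative intervals that are far shorter than every exact one. None of these results restricts computation time.

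Work on computation has concerned particular algorithms. Liu et al. (2018) modified the target or the conditioning event. Duy and Takeuchi (2021) compute the model interval by following a lasso path. This is fast in practice, although lasso paths can have exponentially many pieces (Mairal and Yu, 2012; Sharma, 2026). Such facts do not show that the trade-off is unavoidable, and neither would a proof that the model interval is hard to evaluate. A statistician may report any valid interval, and needs it to be short only for typical data. Lower bounds against all efficient procedures are known for sparse principal components (Berthet and Rigollet, 2013) and, closest in form to ours, for sparse prediction on worst-case designs (Zhang et al., 2014).

This paper shows that the trade-off is unavoidable in the worst case, and that it is exponentially large. The errors are Gaussian with known variance one, and the lasso is not randomized. We assume NP ⊄ BPP, that is, satisfiability cannot be decided in randomized polynomial time. Fix $\delta>0$ and any polynomial-time procedure with coverage at least $1-\alpha$ conditional on the selected model. For infinitely many $n$, we find invertible $n\times n$ designs and means of each of the following kinds. In each case the standard error is close to one, the upper bound holds with probability at least $1-\delta$, and the lower bound holds with probability at least $1-\alpha-\delta$.

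1. The columns have unit norm, and the tuning parameter is any prescribed, efficiently computable rational number in $[1,\sqrt n]$. Some valid interval is longer than the standard interval by at most about $\delta$. The procedure's interval has length at least $2^{n/3}$.
2. For each fixed $k$, the same holds with the lower bound $n^k$ on designs whose condition number is polynomial in $n$.
3. The columns are not standardized, and the tuning parameter is extremely small relative to the largest column norm. The model interval itself has length at most $\sqrt n$. The procedure's interval has length at least $2^{n^{1-\delta}}$.

In the first two cases, selection costs almost nothing statistically, so the loss is due to computation.

The proofs use the fact that a short valid interval certifies something. If the data lie in a very thin piece of the selection event, distant means can be excluded only because the event has other pieces. We arrange that typical data lie in a thin piece, and that suitable other pieces exist exactly when a given formula is satisfiable. Section 2 treats thin selection events and shows how to produce them with the lasso. Section 3 states and proves the main results. Section 4 concludes.

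# 2 Thin selection events of the lasso

## 2.1 The framework

Let $Y\sim N(\mu,I_n)$ with unknown $\mu\in\mathbb R^n$. Let $W$ be an $n\times p$ matrix with columns in general position, and let $\lambda>0$. The selected model $\hat M(y)$ is the support of the minimizer of $\frac12\|y-W\beta\|^2+\lambda\|\beta\|_1$. Every design that we construct is square and invertible.

The first column is the variable of interest. For a model $M$ that contains it, the target is $\eta_M'\mu$, where $\eta_M=W_M(W_M'W_M)^{-1}(1,0,\dots,0)'$. If $P_M$ denotes the projection on the column space of $W_M$, then

$$W_M'u=(1,0,\dots,0)'\quad\text{implies}\quad \eta_M=P_Mu. \tag{2.1}$$

Fix $\alpha\in(0,1)$. The standard error is $\|\eta_M\|$, and the standard interval has length $\ell_\alpha\|\eta_M\|$ with $\ell_\alpha=2\Phi^{-1}(1-\alpha/2)$. Constants in $O(\cdot)$ depend only on $\alpha$.

**Definition 2.1.** *A possibly randomized interval $C(Y)$ is valid if $\mathbb P_\mu(\eta_M'\mu\in C(Y)\mid \hat M=M)\ge1-\alpha$ for every $\mu\in\mathbb R^n$ and every model $M$ of positive probability that contains the variable of interest.*

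The length of $C$ is denoted by $|C|$. Events concerning length are understood to include the selection of the variable of interest.

We recall the construction of Lee et al. (2016). For a unit vector $u$, which may depend on the selected model, set $S=\{\tau:\hat M(y+\tau u)=\hat M(y)\}$. Let $F^S_\theta$ be the c.d.f. of $N(\theta,1)$ truncated to $S$. For almost every $y$, $F_\theta^S(0)$ decreases continuously and strictly from 1 to 0 as $\theta$ increases (Kivaranovic, 2017, Lemma 2.3). Define $L$ and $U$ by

$$F^S_L(0)=1-\alpha/2,\qquad F^S_U(0)=\alpha/2. \tag{2.2}$$

Then $u'Y+[L,U]$ covers $u'\mu$ with probability $1-\alpha$ conditional on $\hat M$. The model interval is obtained by taking $u=\eta_M/\|\eta_M\|$ and multiplying by $\|\eta_M\|$. For the sign interval, the definition of $S$ also requires the signs to stay fixed.

## 2.2 Length when the selection event is thin

Suppose that the selection event lies in a thin slab. Moving the mean perpendicular to the slab then hardly changes the conditional distribution, so every valid interval must be long.

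**Lemma 2.2.** *Let $N\ge2$ be an integer, let $a,\Gamma>0$, and let $\Lambda\ge\max(100,n,p,N,8N\Gamma/a)$. Fix $\mu$ and a family $\mathcal F$ of models containing the variable of interest. Suppose that for each $M\in\mathcal F$ there is a unit vector $u$ with $\eta_M'u\ge a$ such that $u'y$ varies by at most $a/(N^2\Gamma)$ on*

$$\mathcal A_M=\{y:\hat M(y)=M,\ \|y-\mu\|\le\Lambda\}.$$

*Then every valid interval satisfies $\mathbb P_\mu(|C|\ge\Gamma)\ge\mathbb P_\mu(\hat M\in\mathcal F)-\alpha-O(1/N)$.*

The proof is given in Section 2.4. The next lemma shows that typical lengths can be forced to be at most exponentially large.

**Lemma 2.3.** *For all $W$, $\lambda$, $\mu$ and $\delta\in(0,1)$, the sign interval is longer than $2+4p3^p\log(2/\alpha)/\delta$ standard errors with probability at most $\delta$.*

*Proof.* The sets on which model and signs are constant are polyhedra, bounded by at most $2p3^p$ hyperplanes in total (Lee et al., 2016). With probability at least $1-\delta$, $Y$ has distance at least $d=\delta/(2p3^p)$ from all of them. Then $S\supseteq(-d,d)$. Since $(\log\Phi)'(x)\ge-x$,

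$$F^S_\theta(0)\le\frac{\Phi(-\theta)}{\Phi(d-\theta)}\le e^{-d(\theta-d)}.$$

Hence $U\le d+\log(2/\alpha)/d$, and the same bound holds for $-L$. □

## 2.3 Selection events defined by networks

We now let the lasso carry out a computation, of which one part is recorded in the model and another part only in the signs. The use of decreasing weights to make an energy minimizer evaluate a feed-forward network is classical; see Šíma and Orponen (2003). Here it has to work with unit noise in every observation.

A *network* has inputs $x\in\mathbb R^d$ and finitely many gates, whose values are defined by

$$h=Ax+B|h|+b.$$

The matrix $B$ is strictly lower triangular, and absolute values are taken entrywise. Each gate has a weight $\omega_i>0$ and is either *visible* or *hidden*. Hidden gates feed no other gate, that is, their columns of $B$ vanish. A sign vector of the gates is written $s=(v,g)$, with visible part $v$ and hidden part $g$. A network may also have *checks*, which are affine functions $k_c(g)=k_c(0)+\sum_ik_{ci}g_i$. We set $k_{ci}=0$ for visible gates, and call $g$ *admissible* if $k_c(g)>0$ for all $c$.

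*Freezing* the signs means replacing $|h|$ by the entrywise product $s\circ h$. The frozen values $h^v(x)$ are affine in $x$ and depend on $s$ only through $v$. Let $r(s)$ be the gradient of $\sum_i\omega_is_ih_i^v(x)$. Define the loads of gates and inputs by backward recursion:

$$\operatorname{load}(i)=\sum_j|B_{ji}|(\omega_j+\operatorname{load}(j)),\qquad \operatorname{load}(x_l)=\sum_j|A_{jl}|(\omega_j+\operatorname{load}(j)).$$

By the chain rule,

$$r(s)=A'\nu^\circ,\quad\text{where}\quad\nu^\circ=s\circ(\omega+B'\nu^\circ). \tag{2.3}$$

Therefore $|(B'\nu^\circ)_i|\le\operatorname{load}(i)$ and $|r_l(s)|\le\operatorname{load}(x_l)$.

**Definition 2.4.** *An integer $\Lambda\ge100$ is a size of the network if*

*(i) $\operatorname{load}(i)\le\omega_i-1/\Lambda$ for every visible gate;*

*(ii) $1/\Lambda\le|k_c(g)|\le1$ for all $c$ and $g$, and $1/\Lambda\le\omega_i\le\Lambda$ for all $i$;*

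*(iii) the absolute entries of each of $A$, $B$, $b$ and $(I-|B|)^{-1}$ sum to at most $\Lambda$.*

Given a network of size $\Lambda$, set $K=\Lambda^{10}$. Choose $\Omega_l>0$ for each input. Choose $\Omega_i\ge2\omega_i$ and $\varrho_i\in[1/K,2/K]$ for each visible gate. We define a weighted lasso with the following coefficients.

| Object | Coefficients | Penalty weight | Abbreviations |
|---|---|---|---|
| input $l$ | $\beta_l$ | $\Omega_l$ | $x_l=\beta_l-K$ |
| visible gate $i$ | $\beta_i^+,\beta_i^-$ | $\Omega_i$ | $h_i=\beta_i^+-\beta_i^-$, $q_i=\beta_i^++\beta_i^-$ |
| hidden gate $i$ | $\beta_i$ | $\omega_i$ | $h_i=\beta_i$, $q_i=0$ |
| check $c$ | $z_c$ | $1$ | |

Write $y=\mu+\xi$. The design and the mean $\mu$ are specified by listing the residuals:

$$\begin{aligned}
&\xi_l+\Omega_l-x_l&&\text{for each input } l,\\
&\xi_i-K\Big((h-Ax-Bq-b)_i-\omega_i^{-1}\sum_ck_{ci}z_c\Big)&&\text{for each gate } i,\\
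&\xi_{i'}+(\Omega_i-\omega_i)/\varrho_i-\varrho_iq_i&&\text{in a second row } i' \text{ for each visible gate},\\
&\xi_c+K(1-k_c(0))-z_c/K&&\text{for each check } c.
\end{aligned} \tag{2.4}$$

The design is square. It is invertible, because the residuals determine first $x$, $q$ and $z$, and then $h$. Dividing each column by its penalty weight gives an ordinary lasso with $\lambda=1$ and the same selected models.

Let $M(v)$ consist of all inputs, all hidden gates and the coefficients $\beta_i^{v_i}$. Let $\xi^{\rm in}$ be the part of $\xi$ in the input rows. We write $e_l$ for the unit vector of row $l$.

**Lemma 2.5.** *Let $\|\xi\|\le\Lambda$. For $s=(v,g)$, set $x^\circ=\xi^{\rm in}-r(s)$.*

*(i) If $M(v)$ is selected and the hidden coefficients have signs $g$, then $g$ is admissible, $s_ih_i^v(x^\circ)>-\Lambda^{-2}$ for all $i$, and the fitted inputs satisfy $\|x-x^\circ\|_\infty\le\Lambda^{-2}$.*

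*(ii) If $g$ is admissible and $s_ih_i^v(x^\circ)>\Lambda^{-2}$ for all $i$, then $M(v)$ is selected and the hidden coefficients have signs $g$.*

*(iii) For every $v$ and every input $l$, $\|e_l-P_{M(v)}e_l\|\le\Lambda^{-6}$.*

The proof is given in Section 2.5. The lemma allows us to compute probabilities as if the fitted inputs were Gaussian.

**Corollary 2.6.** *Suppose that $\|r(s)\|\le Q^{-2}$ for all $s$, where $1\le Q\le\Lambda-1$. Let $\mathcal X$ be a Borel set of inputs of norm at most $Q$, at which all gates exceed $\Lambda^{-2}$ in absolute value and the hidden signs are admissible. Let $s(x)$ be the sign vector at $x$, and set $\Psi(x)=x+r(s(x))$. Then*

$$\mathbb P_\mu(\xi^{\rm in}\in\Psi(\mathcal X))\ge\mathbb P_\mu(\xi^{\rm in}\in\mathcal X)-2/Q.$$

*Proof.* Apply Lemma 2.5(ii) with $\xi^{\rm in}=\Psi(x)$ and zero noise in the other rows. The lasso solution is unique, so $\Psi(x)$ determines $s(x)$. Thus $\Psi$ is an injective piecewise translation on $\mathcal X$, and it preserves Lebesgue measure. It multiplies the Gaussian density by at least $\exp(-Q^{-1}-Q^{-4}/2)\ge1-2/Q$. □

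Thin events will come from repeated folding, a device used by Ben-Tal and Nemirovski (2001), Telgarsky (2016) and Yarotsky (2017). Let $X$ be an affine function of the inputs and of absolute values of earlier visible gates. A *ruler* for $X$, with range $R=2^k\ge2$ and base weight $w$, consists of the visible gates

$$h_0=X,\qquad h_i=|h_{i-1}|-2^{k-i}\quad(i=1,\dots,k),$$

with weights $\omega_i=2^{k-i}w$. Only its *output* $|h_k|$ may feed gates outside the ruler. A *cell* is an open interval between two consecutive integers that both lie in $(-R,R)$. Let $T(X)$ denote the distance from $X$ to the nearest odd integer.

**Lemma 2.7.** *(i) If $|X|\le R$, the output is $T(X)$, and $|h_i|\ge\operatorname{dist}(X,\mathbb Z)=\min(T(X),1-T(X))$ for all $i$.*

*(ii) The signs are constant on each cell. If they are frozen, the output is affine in $X$ and maps the cell onto $(0,1)$. If all frozen gates satisfy $s_ih_i>-\epsilon$, then $X$ is within $\epsilon$ of the cell.*

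*(iii) If $\operatorname{load}(k)\le w/2$, then $\operatorname{load}(i)\le\omega_i-w/2$ for all $i$, and $\omega_0+\operatorname{load}(0)\le2Rw$.*

*(iv) If $Z\sim N(0,1)$ and $0<\Delta\le1$, the density of $T(Z/\Delta)$ is at most 2.*

*Proof.* By induction, for $i\ge1$ and $|X|\le R$, $|h_i|$ is the distance from $X$ to the odd multiples of $2^{k-i}$. This gives (i). It also gives (ii), because the frozen gates have slopes $\pm1$ and each endpoint of a cell is a zero of one of them. Part (iii) follows from $\operatorname{load}(i)=\omega_i-w+\operatorname{load}(k)$. The density in (iv) is $\Delta$ times the sum of $\phi$ over two lattices of spacing $2\Delta$. By unimodality, it is at most $1+2\Delta\phi(0)$. □

## 2.4 Proof of Lemma 2.2

The models with $\mathbb P_\mu(\mathcal A_M)<2^{-p}/N$ contribute at most $1/N$ in total to the sets $\mathcal A_M$. Also, $\mathbb P_\mu(\|Y-\mu\|>\Lambda)\le n/\Lambda^2\le1/N$. Fix one of the remaining models in $\mathcal F$ and its vector $u$.

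Let $0\le\tau\le N\Gamma/a$, so that $\tau\le\Lambda/8$. Comparing densities gives

$$\mathbb P_{\mu+\tau u}(\mathcal A_M)\ge2^{-p}N^{-1}e^{-17\Lambda^2/128}.$$

For $Z\sim N(0,I_n)$ we have $\mathbb Ee^{\|Z\|^2/4}=2^{n/2}$, and hence

$$\mathbb P_{\mu+\tau u}(\|Y-\mu\|>\Lambda)\le2^{n/2}e^{-49\Lambda^2/256}.$$

By the assumptions on $\Lambda$, the second bound is at most $1/N$ times the first. Validity therefore implies

$$\mathbb P_{\mu+\tau u}\big(\eta_M'(\mu+\tau u)\notin C\mid\mathcal A_M\big)\le\alpha(1+1/N).$$

On $\mathcal A_M$, the function $\tau u'y$ varies by at most $1/N$. The conditional densities under $\mu$ and $\mu+\tau u$ thus differ by a factor of at most $e^{1/N}$. So the last bound also holds under $\mu$, with this additional factor.

As in Pratt (1961), we pass from coverage of false values to length. The targets corresponding to $\tau=i\Gamma/a$, $i=1,\dots,N$, are at least $\Gamma$ apart. An interval shorter than $\Gamma$ misses at least $N-1$ of them. Hence

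$$\mathbb P_\mu(|C|<\Gamma\mid\mathcal A_M)\le\frac N{N-1}\,e^{1/N}(1+1/N)\,\alpha=\alpha+O(1/N).$$

Summing over $M$ completes the proof. □

## 2.5 Proof of Lemma 2.5

Let $\nu_i$ be $K$ times the residual in gate row $i$. Set $\zeta_i=\varrho_i\xi_{i'}-\varrho_i^2q_i$ for visible gates and $\zeta_i=0$ for hidden gates. At a point with $z=0$, the KKT conditions are

$$\begin{aligned}
\xi_l+\Omega_l-x_l-(A'\nu)_l&=\Omega_lu_l&&\text{(inputs)},\\
\pm\nu_i-(B'\nu)_i+\Omega_i-\omega_i+\zeta_i&=\Omega_iu_i^\pm&&\text{(visible gates)},\\
\nu_i&=\omega_iu_i&&\text{(hidden gates)},\\
1-k_c(0)-\textstyle\sum_ik_{ci}\nu_i/\omega_i+\xi_c/K&=u_c&&\text{(checks)},
\end{aligned} \tag{2.5}$$

where each $u$ is a subgradient of the absolute value at the corresponding coefficient. If the hidden coefficients have signs $g$, then $u_c=1-k_c(g)+\xi_c/K$. By Definition 2.4(ii), the conditions $|u_c|\le1$ all hold if and only if $g$ is admissible.

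Suppose that the support is $M(v)$, the hidden signs are $g$, and the other selected coefficients are positive. The equations for the selected coefficients then become

$$\nu=s\circ(\omega+B'\nu-\zeta),\qquad x=\xi^{\rm in}-A'\nu,\qquad h=Ax+B(s\circ h)+b+\frac{\xi^{\rm gate}-\nu/K}{K}, \tag{2.6}$$

where $\xi^{\rm gate}$ is the noise in the gate rows, together with

$$\zeta_i=\varrho_i\xi_{i'}-\varrho_i^2s_ih_i\quad\text{for visible } i. \tag{2.7}$$

Set $\bar\zeta=3\Lambda/K$. For any $\zeta$ with $\|\zeta\|_\infty\le\bar\zeta$, the triangular system (2.6) has a unique solution. By (2.3) and Definition 2.4,

$$\|\nu-\nu^\circ\|_\infty\le\Lambda\bar\zeta,\qquad\|x-x^\circ\|_\infty\le\Lambda^2\bar\zeta,\qquad\|h-h^v(x^\circ)\|_\infty\le2\Lambda^4\bar\zeta<\Lambda^{-2}. \tag{2.8}$$

Here we used $\|\nu^\circ\|_\infty\le2\Lambda$. This bound also gives $\|x^\circ\|_\infty\le3\Lambda^2$ and $\|h\|_\infty\le5\Lambda^4$. For a visible gate,

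$$|(B'\nu)_i-\zeta_i|\le\operatorname{load}(i)+(\Lambda^2+1)\bar\zeta<\omega_i. \tag{2.9}$$

Note that (2.9) uses the first equation of (2.6) only for gates $j>i$.

*Part (ii).* Solve (2.6) and insert the result into (2.7). This defines an affine map of the cube $\|\zeta\|_\infty\le\bar\zeta$ into itself, because $2\Lambda/K+20\Lambda^4/K^2\le\bar\zeta$. Take a fixed point. By (2.8), $s_ih_i>0$ for all gates and $x_l+K>0$ for all inputs, so the selected coefficients have the required signs. The unselected coefficient of a visible gate has subgradient

$$1-2\big(\omega_i+(B'\nu)_i-\zeta_i\big)/\Omega_i.$$

This lies in $(-1,1)$ by (2.9) and $\Omega_i\ge2\omega_i$. Since $g$ is admissible, all of (2.5) holds.

*Part (i).* Admissibility was shown above. We first bound the solution. On $\{z=0\}$, the objective equals a constant plus

$$\begin{aligned}
&\tfrac12\|\xi^{\rm in}-x\|^2+\tfrac12\|\nu/K\|^2+\sum_l\Omega_l(|\beta_l|-\beta_l)+\sum_{\rm hidden}\omega_i|\beta_i|\\
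&\quad+\sum_{\rm visible}\Big(\tfrac12(\xi_{i'}-\varrho_iq_i)^2+\Omega_i(|\beta_i^+|+|\beta_i^-|)-(\Omega_i-\omega_i)q_i\Big).
\end{aligned}$$

This expression is at least $\frac12\|\xi^{\rm in}-x\|^2+\sum_i\omega_i|q_i|$. Evaluate it at the point where $x=0$, $h$ is the value of the network at 0, and $\beta_i^\pm$ are the positive and negative parts of $h_i$. There $\|h\|_1\le\Lambda^2$, so the expression is at most $2\Lambda^3$. The solution therefore satisfies $\|x\|<K$ and $|q_i|\le2\Lambda^4$. It follows that all $\beta_l$ are positive and that $\|\zeta\|_\infty\le\bar\zeta$.

We next prove the first equation of (2.6) by backward induction. It holds for hidden gates. Let $i$ be visible, and suppose that it holds for all $j>i$. Adding the two equations for gate $i$ in (2.5) and using (2.9) gives

$$\Omega_i(u_i^++u_i^-)/2=\Omega_i-\omega_i+\zeta_i-(B'\nu)_i>0.$$

Neither subgradient can equal $-1$. The selected coefficient is therefore positive, and the equation holds for $i$. Thus (2.6) holds and $s_ih_i>0$ for all $i$. The claim now follows from (2.8).

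*Part (iii).* Increase $x_l$ by one and change $h$ as in the frozen network, using only coefficients in $M(v)$. The fitted vector changes by $e_l$, plus a vector of norm at most $2\Lambda^2/K$ in the rows $i'$. □

# 3 Post-selection inference in polynomial time

A *formula of size $N$* is a conjunction of $N$ clauses in $N$ Boolean variables, where each clause is a disjunction of three literals on distinct variables. Satisfiability of such formulas is NP-complete. Throughout, $N$ exceeds a constant depending only on $\alpha$, $J$ is a positive integer, and $\Gamma=2^J$. Theorems 3.1 and 3.2 need no complexity assumption.

## 3.1 Standardized designs and the usual tuning parameters

**Theorem 3.1.** *Given a formula of size $N$, an integer $J$ and a rational $\lambda\in[1,N]$, one can construct a rational invertible $n\times n$ design $W$ and a rational mean $\mu$ with the following properties. The construction takes time polynomial in $N$, $J$ and the bit length of $\lambda$.*

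*(i) The columns of $W$ have unit norm, and its condition number is $(N\Gamma)^{O(1)}$. The dimension $n=2(N+J)+O(\log(N+J))$ depends only on $N$ and $J$.*

*(ii) With $\mathbb P_\mu$-probability $1-O(1/N)$, the variable of interest is selected and has standard error $1+O(1/N)$.*

*(iii) If the formula is unsatisfiable, every valid interval satisfies $\mathbb P_\mu(|C|\ge\Gamma)\ge1-\alpha-O(1/N)$.*

*(iv) If the formula is satisfiable, some valid interval has length at most $\ell_\alpha+O(1/N)$ with $\mathbb P_\mu$-probability $1-O(1/N)$.*

The proof is given in Section 3.4.

## 3.2 Comparison with the interval of Lee et al. (2016)

The short interval in Theorem 3.1 uses the whole selection event. The model interval uses only a line through the data. To make it short, the additional pieces of the event must meet that line for typical noise.

**Theorem 3.2.** *Given a formula of size $N$ and an integer $J$, one can construct, in time polynomial in $N$ and $J$, a rational invertible $n\times n$ design and a rational mean with $NJ\le n=O(N^5+NJ)$. For $\lambda=1$, statements (ii) and (iii) of Theorem 3.1 hold. If the formula is satisfiable, the model interval has length $O(\sqrt{J+N\log N})$ with $\mathbb P_\mu$-probability $1-O(1/N)$.*

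The proof is given in Section 3.5. These designs are not standardized, and their largest column norm exceeds $\Gamma\lambda$.

## 3.3 Polynomial-time procedures

**Definition 3.3.** *A polynomial-time procedure is a randomized algorithm that receives rational $W$ and $\lambda$, may read binary digits of $y$, and returns an interval with rational or infinite endpoints. Its running time is bounded by a polynomial in the bit length of $(W,\lambda)$ and in $\log(2+\|y\|)$.*

**Theorem 3.4.** *Assume NP ⊄ BPP. Let $C$ be a polynomial-time procedure, and let $\delta\in(0,1)$. Let $\lambda_n\in[1,\sqrt n]$ be rational and computable in time polynomial in $n$.*

*(i) Suppose that, for every $n$, $C$ is valid at $\lambda_n$ for all rational invertible $n\times n$ designs with unit-norm columns. Then, for infinitely many $n$, there are such a design, a mean $\mu$ and a valid interval $C^*$ with*

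$$\mathbb P_\mu(|C^*|\le\ell_\alpha+\delta)\ge1-\delta,\qquad\mathbb P_\mu(|C|\ge2^{n/3})\ge1-\alpha-\delta.$$

*(ii) For every integer $k\ge1$, statement (i) remains true if $2^{n/3}$ is replaced by $n^k$ and the designs are restricted to condition number at most $n^{ck}$. Here $c$ is an absolute constant.*

*(iii) Suppose that $C$ is valid at $\lambda=1$ for all rational invertible designs. Then, for infinitely many $n$, there are such an $n\times n$ design and a mean $\mu$ for which the model interval $C^*$ satisfies*

$$\mathbb P_\mu(|C^*|\le\sqrt n)\ge1-\delta,\qquad\mathbb P_\mu\big(|C|\ge2^{n^{1-\delta}}\big)\ge1-\alpha-\delta.$$

*In each case, the standard error lies in $[1-\delta,1+\delta]$ with probability at least $1-\delta$.*

*Proof.* For (i), apply Theorem 3.1 with $J=3N$. For large $N$ we have $n\le9N$, so that $\Gamma\ge2^{n/3}$ and $\lambda_n\le N$. For (ii), take $J=\lceil k\log_2(3N)\rceil$, so that $N\le n\le3N$ and $\Gamma\ge n^k$. For (iii), apply Theorem 3.2 with $J=N^m$, where $m\ge4$ is an integer with $1/(m+1)<\delta$. Then $n$ is of order $N^{m+1}$. Hence $J\ge n^{1-\delta}$ for large $N$, and $\sqrt{J+N\log N}=o(\sqrt n)$.

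In each case, every sufficiently large satisfiable formula gives the required $C^*$ and standard error. Suppose that the assertion fails. Then $\mathbb P_\mu(|C|\ge\Gamma)<1-\alpha-\delta$ for all sufficiently large satisfiable formulas. For all sufficiently large unsatisfiable formulas, this probability is at least $1-\alpha-\delta/2$.

Given a formula, construct $W$ and $\mu$ and run $C$ on simulated data. The procedure reads polynomially many digits, and these can be sampled in polynomial time with total variation error $O(1/N)$. The variable of interest is selected with probability $1-O(1/N)$. Thus $O(\delta^{-2})$ runs distinguish the two cases with probability at least $2/3$. This places satisfiability in BPP, a contradiction. □

**Remark 3.5.** The probability $1-\alpha$ cannot be increased, since a valid procedure may return a single point with probability about $\alpha$ and $\mathbb R$ otherwise. By Lemma 2.3, the cheap sign interval already has typical length $2^{O(n)}$, which is the order in (i).

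The interval $C^*$ in (i) and (ii) is valid for all means but is tuned to be short at $\mu$. The comparison is nevertheless fair: the proof is unchanged if $C$ also receives $\mu$ as a hint, provided that it remains valid when the hint is wrong.

## 3.4 Proof of Theorem 3.1

*The design.* Let $Q$ be the power of two with $N+J\le Q<2(N+J)$, and set $\Delta=Q^{-9}/(4\Gamma)$. Take the network with one input $x$ and one ruler for $x/\Delta$, of range $2Q/\Delta$ and base weight $\Delta^2Q^{-3}/4$. It has no hidden gates and no checks. By Lemma 2.7(iii), $|r(v)|\le Q^{-2}$, and $\Lambda=(Q\Gamma)^{25}$ is a size. We extend its weighted lasso (2.4) in three steps.

1. Add rows indexed by $i\in\mathcal I=\{0,+,-,1,\dots,N\}$, and columns $e_i$ with coefficients $\gamma_i$. The column $e_0$ is the variable of interest.
2. Add $-\varepsilon e_0-e_+-e_-$ to the input column, where $\varepsilon\in[Q^{-7},2Q^{-7}]$.
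3. For each clause $c$, add a row $c$ and the column $10e_0+f_c+\varrho e_c$, where $\varrho\in[1/K,2/K]$. Here $f_c$ is $e_+-e_-$, plus $e_i$ for each positive literal and $-e_i$ for each negated literal of the clause. This column has norm $n_0=\sqrt{105+\varrho^2}$.

Give every column the penalty weight $\lambda$ times its norm. This determines the weights $\Omega$ in (2.4). It is an allowed choice, because the two columns of a visible gate have the same norm, which is at least $K$. Dividing each column by its norm yields $W$, with tuning parameter $\lambda$.

All norms can be made rational by the choice of $\varrho_i$, $\varepsilon$ and $\varrho$. Indeed, each norm in question has the form $\sqrt{\rho+\epsilon^2}$, with rational $\rho>0$ and one free parameter $\epsilon$. It is rational if $\epsilon=(\rho/t-t)/2$ for a rational $t>0$, and a suitable $t$ is found by bisection.

Set $m_-=-6Q$ and $m_i=6Q$ for the other $i\in\mathcal I$. Increase the mean of the input row by $\lambda\varepsilon$. The means of the new rows are

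$$\mu_0=m_0-\varepsilon K,\qquad\mu_\pm=m_\pm-K,\qquad\mu_i=m_i\ \ (1\le i\le N),\qquad\mu_c=-\lambda(8+n_0)/\varrho.$$

The ruler has $J+O(\log Q)$ gates, which gives the stated dimension. In particular, $n\le3Q$. From the fitted vector one recovers the ruler coefficients, then the clause coefficients, and then $\gamma$, each by a linear map of norm $\Lambda^{O(1)}$. This proves (i).

*The selection event.* Let $M^*(v)$ consist of $M(v)$ and all $\gamma_i$, and let $\|\xi\|\le\Lambda$. Suppose that the support is $M^*(v)$ and that $\gamma$ has sign vector $g$. The residual in row $i\in\mathcal I$ is then $\lambda g_i$. The subgradient $u_c$ of a clause column satisfies

$$n_0(u_c+1)=10g_0-8+f_c'g+\varrho\xi_c/\lambda.$$

The last term is less than one in absolute value, and $f_c'g$ is an odd integer in $[-5,5]$. Hence all $|u_c|\le1$ if and only if

$$g_0=1\quad\text{and}\quad f_c'g\ge-1\ \text{ for all } c. \tag{3.1}$$

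Condition (3.1) holds for $g=\operatorname{sign}(m)$. If $g_0=1$ and $g_+=g_-$, it holds exactly when $(g_1,\dots,g_N)$ satisfies the formula, with $+1$ read as true.

Let $\xi_x$ and $e_x$ refer to the input row. Given (3.1), the KKT conditions for the ruler coefficients are exactly those of (2.4), with $\xi_x$ replaced by

$$\xi_x-\lambda(g_++g_-). \tag{3.2}$$

The remaining conditions say that

$$\gamma_i=\xi_i+m_i+c_ix-\lambda g_i\quad\text{has sign } g_i, \tag{3.3}$$

where $c_0=\varepsilon$, $c_\pm=1$ and $c_i=0$ otherwise. Conversely, $M^*(v)$ is selected whenever (3.1) and (3.3) hold and the ruler lasso with input noise (3.2) selects $M(v)$.

By (2.1), $\eta_M=e_0+\varepsilon P_Me_x$ for $M=M^*(v)$. Lemma 2.5(iii) remains true for this model, because the columns $e_0$ and $e_\pm$ cancel the new entries of the input column. Thus

$$\|\eta_M-e_0\|\le2Q^{-7},\qquad\eta_M'e_x\ge Q^{-7}/2. \tag{3.4}$$

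*Typical data.* Let $\mathcal X=\{x:|x|\le Q,\ \operatorname{dist}(x/\Delta,\mathbb Z)\ge1/Q\}$. Call $\xi$ *typical* if $\|\xi\|\le Q$ and $\xi_x\in\Psi(\mathcal X)$. By Corollary 2.6 and Lemma 2.7, this has probability $1-O(1/N)$.

Fix a typical $\xi$, with ruler signs $v$. Let $g$ satisfy (3.1), and let $\tilde\xi$ satisfy

$$\|\tilde\xi\|\le\Lambda/2,\qquad|\tilde\xi_x-\xi_x-\lambda(g_++g_-)|\le\frac\Delta{2Q},\qquad g_i(\tilde\xi_i+m_i)\ge3Q\ \ (i\in\mathcal I). \tag{3.5}$$

Then $M^*(v)$ is selected at $\mu+\tilde\xi$. Indeed, all ruler gates keep a margin of $1/(2Q)$, so Lemma 2.5(ii) applies. Moreover, (3.3) holds because $|x|\le Q+1$ and $\lambda\le Q$. Taking $\tilde\xi=\xi$ and $g=\operatorname{sign}(m)$, and using (3.4), proves (ii).

*Unsatisfiable formulas.* Let $\mathcal F$ be the family of models selected at typical data. Here (3.1) forces $g_++g_-=0$. By (3.2), Lemma 2.5(i) and Lemma 2.7(ii), $\xi_x$ varies by at most $2\Delta$ on $\mathcal A_M$ for each $M\in\mathcal F$. Lemma 2.2 applies with $u=e_x$ and $a=Q^{-7}/2$. This proves (iii).

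*Satisfiable formulas.* Keep $\mu$ fixed as a reference point, and let $\tilde\mu$ denote an arbitrary true mean. For $y$ with $\hat M(y)=M$, define the convex set

$$\mathcal R(y)=\Big\{\tilde\mu:\ \mathbb E_\mu\big(e^{(\tilde\mu-\mu)'(Y-y)}\mid\hat M=M\big)\le N\Big\}.$$

The expectation is the ratio of the conditional densities at $y$ under $\mu$ and under $\tilde\mu$. By Markov's inequality, $\mathcal R(Y)$ has conditional coverage at least $1-1/N$ for every $\tilde\mu$. Such likelihood-ratio sets are used by Wasserman et al. (2020) and, after the lasso, by Ota (2026).

Let $C_0(y)$ be the interval from (2.2) for $u=e_0$, with $\alpha-1/N$ in place of $\alpha$. Splitting the error probability as in Berger and Boos (1994), set

$$C^*(y)=C_0(y)+\{(\eta_M-e_0)'\tilde\mu:\tilde\mu\in\mathcal R(y)\}.$$

This interval is valid by the union bound.

Let $y=\mu+\xi$ with $\xi$ typical. By (3.5), the truncation set for $C_0$ contains $[-Q,Q]$. For $|\theta|\le Q/2$ we therefore have $F^S_\theta(0)=\Phi(-\theta)+O(e^{-Q^2/8})$. Hence $|C_0|=\ell_\alpha+O(1/N)$.

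It remains to bound $\mathcal R(y)$. Extend a satisfying assignment by $g_0=1$ and $g_+=g_-=\pm1$. Define $\xi^\pm$ by $\xi_x^\pm=\xi_x\pm2\lambda$ and $\xi_i^\pm=6Qg_i-m_i$ for $i\in\mathcal I$, leaving the other coordinates of $\xi$ unchanged. Then $\|\xi^\pm-\xi\|\le Q^2$.

Consider any unit vector $u=u_xe_x+u_\perp$ with $u_\perp\perp e_x$. If $\|u_\perp\|\ge1/(2Q^2)$, set $\xi^*=\xi+u_\perp/\|u_\perp\|$. Otherwise, set $\xi^*=\xi^\pm$ according to the sign of $u_x$. In both cases $u'(\xi^*-\xi)\ge1/(2Q^2)$.

By (3.5), the ball of radius $\Delta/(2Q)$ around $\mu+\xi^*$ lies in $\{\hat M=M\}$. On this ball, $u'(Y-y)\ge1/(4Q^2)$ and $\|Y-\mu\|\le2Q^2$. Its volume is at least $e^{-O(Q^2)}$, so its probability is at least $e^{-3Q^4}$. Taking $u$ in the direction of $\tilde\mu-\mu$ shows that every $\tilde\mu\in\mathcal R(y)$ satisfies

$$\exp\Big(\frac{\|\tilde\mu-\mu\|}{4Q^2}-3Q^4\Big)\le N,\qquad\text{and hence}\qquad\|\tilde\mu-\mu\|\le16Q^6.$$

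By (3.4), the second summand of $C^*$ has length at most $64/Q$. This proves (iv). □

## 3.5 Proof of Theorem 3.2

The network will have signals $X_0,\dots,X_N$, each moving much faster than the previous one as the data move along the line. When $X_l$ passes an integer, a hidden sign changes. This shifts the lasso residual so that a second quantity $HE_l$ drops by almost exactly one. The next signal depends only on $X_l+HE_l$, so it returns to its earlier value. The hidden signs can therefore run through all assignments while the visible signs recur.

*The network.* Let $Q$ be the power of two with $N^2\le Q<2N^2$. Set

$$G=Q^2,\qquad H=Q^7,\qquad D=\big\lceil\sqrt{J+N\log_2Q}\,\big\rceil.$$

Let $\kappa$ be the power of two in $[16DQ\Gamma,32DQ\Gamma)$. Set $\kappa_0=\kappa$ and $\kappa_l=1$ for $l\ge1$. Set $\Delta_0=1$ and $\Delta_{l+1}=\Delta_lQ^{-10}/\kappa_l$. The inputs are $t,x_0,\dots,x_N$, and $X_0=t/(2D)+3/2$. The visible gates form the following rulers.

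| Signal | Range | Base weight | Output |
|---|---|---|---|
| $x_l/\Delta_l$, for $0\le l\le N$ | $2Q/\Delta_l$ | $\Delta_l^2Q^{-4}$ | $E_l$ |
| $\kappa_l(X_l+HE_l)$, for $0\le l<N$ | $2\kappa_lH$ | $\Delta_l^2Q^{-19}/\kappa_l^2$ | $X_{l+1}/G$ |

The hidden gates are

$$h_{l,i}=X_l+Q^{-2}E_l-i\qquad(0\le l\le N,\ 1\le i<G),$$

with weights $\omega_l=\Delta_l^2Q^{-5}/2$.

Let $j_l$ be the number of plus signs among the $g_{l,i}$. Call $g$ *monotone* if, for each $l$, the plus signs are those with $i\le j_l$. Define the integer-valued affine functions

$$\chi_0(g)=\frac{g_{0,1}-g_{0,2}}2,\qquad\chi_l(g)=\sum_i(-1)^{i+1}\frac{1+g_{l,i}}2\quad(l\ge1).$$

For monotone $g$, $\chi_0$ indicates that $j_0=1$, and $\chi_l$ is the parity of $j_l$. Give the literals of variable $l$ the values $\chi_l$ and $1-\chi_l$. For each clause, add the check

$$k_c=\frac{\chi_0+(\text{sum of the three literals})-1/2}{4G}.$$

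Then $1/(8G)\le|k_c|\le1$. A monotone $g$ is admissible if and only if $j_0=1$ or the parities of $j_1,\dots,j_N$ satisfy the formula.

We verify the loads by backward induction, using Lemma 2.7(iii). For the ruler with signal $\kappa_l(X_l+HE_l)$, the weight and load of the first gate sum to at most $4\Delta_l^2Q^{-12}/\kappa_l$. The load of the gate with output $E_l$ is therefore at most

$$GQ^{-2}\omega_l+4\Delta_l^2Q^{-5}\le5\Delta_l^2Q^{-5}.$$

For $l\ge1$, the load of the gate with output $X_l/G$ is at most

$$G(G\omega_l+4\Delta_l^2Q^{-12})\le\Delta_l^2/Q=\Delta_{l-1}^2Q^{-21}/\kappa_{l-1}^2.$$

Both bounds are at most half the corresponding base weight. Every input then has load at most $4Q^{-3}$, so $\|r(s)\|\le Q^{-2}$.

Any two gates are joined by at most one directed path. Hence the network has a size $\Lambda=2^{O(J+N\log N)}$. We take the constant in the exponent so large that $\Lambda\ge n$ and $\Lambda\ge40NDH\Gamma$.

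Use (2.4) with $\Omega=1$ for the inputs, $\Omega_i=2\omega_i$ and $\varrho_i=1/K$. The input $t$ is the variable of interest. Counting gates gives the stated bounds on $n$. By (2.1) and Lemma 2.5(iii),

$$\eta_{M(v)}=P_{M(v)}e_t,\qquad\|\eta_{M(v)}-e_t\|\le\Lambda^{-6}. \tag{3.6}$$

*Typical data.* Let $\mathcal X$ be the set of inputs of norm at most $Q$ that satisfy

- $|t|\le D/2$;
- $E_l\in[1/Q,1-1/Q]$ for all $l$;
- $X_l\in[2,G-2]$ and $\operatorname{dist}(X_l,\mathbb Z)\ge1/Q$ for all $l\ge1$.

To compute its Gaussian measure, we may replace every ruler by $T$. Then $E_l$ is independent of $X_l$ and has density at most 2. Since $\kappa_lH$ is an even integer, the map $E\mapsto T(\kappa_l(X_l+HE))$ preserves Lebesgue measure on $[0,1]$. So $X_{l+1}/G$ also has density at most 2. The measure of $\mathcal X$ is therefore $1-O(N/Q+D^{-2})=1-O(1/N)$.

On $\mathcal X$, all gates have absolute value at least $1/G$, and $j_l=\lfloor X_l\rfloor$. In particular $j_0=1$, so the hidden signs are admissible. Call $\xi$ *typical* if $\xi^{\rm in}\in\Psi(\mathcal X)$ and $\|\xi\|\le\Lambda/2$. By Corollary 2.6, this has probability $1-O(1/N)$. By Lemma 2.5(ii), typical data select a model $M(v)$. Together with (3.6), this proves statement (ii).

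*The effect of changing hidden signs.* Freeze $v$. Then $E_l=\pi_lx_l/\Delta_l+\text{const}$ with $\pi_l=\pm1$, and

$$X_{l+1}=\pm G\kappa_l(X_l+HE_l)+\text{const}. \tag{3.7}$$

Let $g$ and $\tilde g$ have counts $j_l$ and $j_l+d_l$, so that $|d_l|\le G$. By the definition of $r$,

$$\bar r:=r(v,\tilde g)-r(v,g)=\sum_k2\omega_kd_k\nabla(X_k+Q^{-2}E_k).$$

Consider the $x_l$-coordinate $\bar r_l$, multiplied by $H\pi_l/\Delta_l$. The terms with $k<l$ vanish, and the term with $k=l$ equals $d_l$. For $k>l$ we have

$$|\partial X_k/\partial x_l|=HG^{k-l}\kappa_l/\Delta_l,\qquad\Delta_k/\Delta_l=Q^{-10(k-l)}/\kappa_l.$$

The $k$th term thus has absolute value $|d_k|Q^{9-18(k-l)}/\kappa_l$. Consequently,

$$\Big|\frac{H\pi_l}{\Delta_l}\bar r_l-d_l\Big|\le\frac{Q^{-6}}{\kappa_l}. \tag{3.8}$$

Similarly, $|\partial X_k/\partial t|=G^k\kappa/(2D)$ for $k\ge1$, which gives

$$|\bar r_t|\le Q^{-6}/\kappa\quad\text{if } d_0=0. \tag{3.9}$$

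*Unsatisfiable formulas.* Let $\mathcal F$ be the family of models selected at typical data. Let $M=M(v)\in\mathcal F$ and $\mu+\xi\in\mathcal A_M$. By Lemma 2.5(i), the hidden signs $g$ are admissible. They are also monotone, because $h^v_{l,i}-h^v_{l,i+1}=1$. Hence $j_0=1$.

Let $\mathcal L=t/(2D)+\pi_0Hx_0$ be the linear part of the frozen function $X_0+HE_0$. By Lemma 2.5(i) and Lemma 2.7(ii), $\mathcal L(\xi^{\rm in}-r(v,g))$ lies in an interval of length $2/\kappa$ that depends only on $v$. By (3.8) and (3.9), $\mathcal L(r(v,g))$ varies by at most $2Q^{-6}/\kappa$ among sign vectors with $j_0=1$. So $\mathcal L(\xi^{\rm in})$ varies by at most $3/\kappa$ on $\mathcal A_M$.

Let $u$ be the unit vector in the direction of $\nabla\mathcal L$, placed in the input rows. We have $H\le\|\nabla\mathcal L\|\le2H$, and (3.6) gives $\eta_M'u\ge a:=1/(5DH)$. The variation of $u'y$ on $\mathcal A_M$ is at most $3/(\kappa H)\le a/(N^2\Gamma)$. Lemma 2.2 proves statement (iii).

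*Satisfiable formulas.* Let $\xi$ be typical, with $\xi^{\rm in}=\Psi(t,x)$ and signs $(v,g)$. Choose $d_0\in\{-1,1\}$. For $l\ge1$, choose $d_l\in\{0,1\}$ so that the parities of $j_l+d_l$ satisfy the formula. The monotone vector $\tilde g$ with counts $j_l+d_l$ is admissible.

Set $\tilde x_l=x_l-\bar r_l$, and let tildes denote frozen values at $(\tilde t,\tilde x)$. By (3.8),

$$|H(\tilde E_l-E_l)+d_l|\le Q^{-6}.$$

The values $\tilde t$ with $|\tilde X_N-X_N-d_N|\le Q^{-2}$ form an interval of length at least $\ell=Q^{-2N-2}/\kappa$. For these values, (3.7) gives

$$\tilde X_l-X_l=-H(\tilde E_l-E_l)\pm\frac{\tilde X_{l+1}-X_{l+1}}{G\kappa_l}.$$

Backward induction now shows that

$$|\tilde X_l-X_l-d_l|\le3Q^{-2}\qquad(0\le l\le N). \tag{3.10}$$

All frozen ruler outputs therefore lie in $[1/(2G),1-1/(2G)]$. By Lemma 2.7(i) and (ii), the visible gates have signs $v$ with margin $1/(2G)$. By (3.10), the hidden gates have signs $\tilde g$ with margin $1/Q-4Q^{-2}\ge1/(2G)$.

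By construction,

$$(\tilde t,\tilde x)+r(v,\tilde g)=\xi^{\rm in}+\tau e_t,\qquad\tau=\tilde t-t+\bar r_t.$$

By (3.10) for $l=0$, we have $d_0\tau\in[D,3D]$. By (3.6), replacing $e_t$ with $u=\eta_M/\|\eta_M\|$ changes each frozen gate by at most $6D\Lambda^{-4}<\Lambda^{-2}$. Lemma 2.5(ii) thus shows that $M(v)$ is selected at $\mu+\xi+\tau u$.

Both values of $d_0$ are allowed. The truncation set $S$ of the model interval therefore contains an interval of length $\ell$ in $[D,3D]$ and another in $[-3D,-D]$. Since $\log(1/\ell)\le3D^2$,

$$F^S_{4D}(0)\le\frac{\Phi(-4D)}{\ell\,\phi(3D)}\le\ell^{-1}e^{-7D^2/2}\le e^{-D^2/2}<\frac\alpha2.$$

Hence $U\le4D$, and by symmetry $L\ge-4D$. The model interval has length at most $8D$. □

# 4 Conclusion

Unless NP ⊆ BPP, no polynomial-time procedure removes the conflict between computation and length described by Kivaranovic (2017). On some standardized designs, at the usual tuning parameters, conditional coverage is possible with essentially the standard length, while a given efficient valid procedure typically reports exponentially long intervals. If very small tuning parameters and unequal column norms are allowed, the procedure also falls far behind the model interval of Lee et al. (2016). The obstacle is specific to conditional coverage: Scheffé intervals have unconditional coverage, are easy to compute, and are $O(\sqrt p)$ standard errors long.

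These are worst-case results. The designs are highly collinear, and the means are large and specially chosen. We make no claim about random designs or designs with bounded condition number. Under the same complexity assumption, any guarantee that an efficient conditional interval is nearly as short as the best valid one must restrict the design or the mean. Full rank, standardized columns and a polynomially bounded condition number are not sufficient.

# References

Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* **26**, 193–205.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association* **89**, 1012–1016.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *The Annals of Statistics* **41**, 802–837.

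Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *Conference on Learning Theory*.

Duy, V. N. L. and Takeuchi, I. (2021). Parametric programming approach for more powerful and general lasso selective inference. *AISTATS*. arXiv:2004.09749.

Hoff, P. and Tokdar, S. (2025). Selective and marginal selective inference for exceptional groups. arXiv:2509.13538.

Kivaranovic, D. (2017). *Conditional expected length of post-selection confidence intervals.* Master's thesis, University of Vienna.

Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *Journal of the American Statistical Association* **116**, 845–857.

Kivaranovic, D. and Leeb, H. (2024). A (tight) upper bound for the length of confidence intervals with conditional coverage. *Electronic Journal of Statistics* **18**. arXiv:2007.12448.

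Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *The Annals of Statistics* **44**, 907–927.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: Facts and fiction. *Econometric Theory* **21**, 21–59.

Liu, K., Markovic, J. and Tibshirani, R. (2018). More powerful post-selection inference, with application to the lasso. arXiv:1801.09037.

Mairal, J. and Yu, B. (2012). Complexity analysis of the lasso regularization path. *International Conference on Machine Learning*.

Ota, H. (2026). Poisson geometry of selective inference in proportional dimensions. arXiv:2612.41785.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* **56**, 549–567.

Sharma, D. (2026). Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

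Šíma, J. and Orponen, P. (2003). General-purpose computation with neural networks: A survey of complexity theoretic results. *Neural Computation* **15**, 2727–2778.

Telgarsky, M. (2016). Benefits of depth in neural networks. *Conference on Learning Theory*.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proceedings of the National Academy of Sciences* **117**, 16880–16890.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* **94**, 103–114.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Conference on Learning Theory*.

# Appendix A Abstract

We study confidence intervals with coverage at least $1-\alpha$ conditional on the model selected by the ordinary lasso, in Gaussian regression with known variance. Assuming NP ⊄ BPP, we show that restricting computation to polynomial time can increase their length exponentially. For every valid polynomial-time procedure and infinitely many $n$, there are an invertible $n\times n$ design with unit-norm columns and a mean with the following property, at the usual tuning parameters. Some valid interval has essentially the standard length with high probability, whereas the procedure's interval is longer by a factor of order at least $2^{n/3}$ with probability at least about $1-\alpha$. Any fixed polynomial gap already occurs with polynomial condition number. For unstandardized designs and very small tuning parameters, the short interval can be the model-conditional interval of Lee et al. (2016): its length is at most $\sqrt n$, against $2^{n^{1-\delta}}$ for the procedure, for any fixed $\delta>0$. The designs and means are worst-case, while the noise is typical.
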